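# The Price of the Squared Hinge in Dual Coordinate Descent for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring the structured hinge removes the equality constraints from the dual of the Structural Support Vector Machine (SSVM). This is what makes the dual coordinate descent algorithms of Chang and Yih (2013) so simple.

In this paper, we determine what the square can cost in accuracy when sentences of length $N$ are tagged under Hamming loss. For linear models that can express the distance to the Bayes output, we give an essentially exact formula for the worst-case risk of the unregularized minimizer. The formula is governed by the root mean square of the conditional Bayes risk, rather than by its mean. For each $\eta<1/6$ and arbitrarily large $N$, we then build a hidden Markov tagging task in which every sentence is mislabeled with probability at most $\eta$. The ordinary hinge recovers the correct tagger, while the squared hinge has at least $\eta N/6$ times the Bayes risk for every regularization constant. With unrestricted scores, the noise threshold of the squared hinge is exactly $1/(2N)$, against $1/2$ for the ordinary hinge. Finally, as the threshold of a convex differentiable replacement for the square approaches $1/2$, the worst-case number of single-variable dual updates must diverge.

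## 1 Introduction

Structured predictors are trained by minimizing a convex surrogate of the task loss, and the surrogate is often chosen for ease of optimization. The L2-Loss SSVM is a good example. Its dual variables are constrained only to be non-negative, so they can be optimized one at a time. Chang and Yih (2013) build their dual coordinate descent (DCD) algorithms on this property, and report Perceptron-like training times together with good accuracy.

A faster solver cannot improve the model to which training converges, so it is natural to ask how good that model is. In binary classification, the hinge and its square both lead to the Bayes classifier (Zhang, 2004). In structured prediction, however, the square is applied to a sum over a whole sentence. Each token is then weighted by the total hinge of its sentence, and a badly annotated sentence can outvote many correct ones.

We make three contributions. Firstly, we find the worst-case risk of the unregularized L2-Loss SSVM, over linear models that can express the distance to the Bayes output. We also show that its ratio to the Bayes risk is unbounded in the tagging model used by Chang and Yih, however the regularization is tuned. Secondly, for unrestricted scores and any increasing, convex, differentiable function of the hinge, we compute the exact noise threshold and the exact worst-case risk ratio. Thirdly, we show that a constant shift of the loss restores noise tolerance without changing the DCD code. We prove that no function in this class attains the full tolerance of the ordinary hinge while keeping single-variable updates convergent.

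Sec. 2 fixes notation and reviews earlier work. Sec. 3 states the results and proves the upper bounds. Sec. 4 gives the constructions behind the lower bounds, and Sec. 5 concludes.

## 2 Background and Related Work

An input $x$ is a sentence of $N\ge2$ tokens, and an output $y$ assigns one of $k\ge2$ tags to each token. The distance $\Delta$ is the Hamming distance, except in Theorem 4. A linear model scores outputs by $f(y)=\mathbf w^T\Phi(x,y)$ and predicts a maximizer $\hat y$. Data distributions have finite support, and the *risk* is $\mathbb E\,\Delta(\hat y,y)$.

Let $b=b(x)$ be a Bayes output and let $B(x)=\mathbb E[\Delta(b,y)\mid x]$. We call the distribution of $B$ the *profile* of the task, and write
$$\beta=\mathbb E B,\qquad \sigma=(\mathbb E B^2)^{1/2}.$$
Thus $\beta$ is the Bayes risk.

A task has *noise at most* $\eta<1/2$ if $\Pr[y\ne b\mid x]\le\eta$ for every $x$. In that case, the triangle inequality gives
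$$\text{risk}\ \ge\ \beta+(1-2\eta)\,\mathrm{err},\qquad\text{where }\ \mathrm{err}=\mathbb E\,\Delta(\hat y,b). \tag{1}$$

A model *represents* $b$ if some $\mathbf w_b$ has scores $-\Delta(b(x),y)$, up to a constant depending on $x$. This is stronger than being able to predict $b$. It holds, for instance, when each word determines its Bayes tag and the model has word–tag features.

### 2.1 Structural SVM and Dual Coordinate Descent

The structured hinge (Taskar et al., 2004; Tsochantaridis et al., 2005) is
$$h(y)=\max_{y'}\,[\Delta(y,y')+f(y')-f(y)].$$
We call a maximizing $y'$ a *rival* of $y$. Throughout, $\ell:[0,\infty)\to\mathbb R$ is convex and differentiable, with $\ell(0)=0$ and $\ell'>0$ on $(0,\infty)$. Training minimizes
$$\frac\lambda2\|\mathbf w\|^2+\mathbb E\,\ell(h(y)). \tag{2}$$
For the empirical distribution of $l$ examples, this is the usual SSVM objective with $C=1/(\lambda l)$. The L1-Loss is $\ell(a)=a$ and the L2-Loss is $\ell(a)=a^2$.

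We evaluate the risk on the distribution used in Eq. (2), so sampling error plays no role. A *minimizer* refers to $\lambda=0$ unless stated otherwise. We use the standard fact that regularized solutions converge to the minimizer of least norm as $\lambda\to0$.

**The dual** Let $\ell^*(s)=\sup_{a\ge0}[sa-\ell(a)]$, and let $\Phi_{i,y}=\Phi(x_i,y_i)-\Phi(x_i,y)$ for each wrong output $y$ of example $i$. The dual problem is
$$\min_{\alpha\ge0}\ \frac12\Big\|\sum_{i,y}\alpha_{i,y}\Phi_{i,y}\Big\|^2+C\sum_i\ell^*\Big(\frac1C\sum_y\alpha_{i,y}\Big)-\sum_{i,y}\Delta(y_i,y)\,\alpha_{i,y}. \tag{3}$$
A *single-variable update* minimizes Eq. (3) exactly in one coordinate. For the L2-Loss, $\ell^*(s)=s^2/4$ on $s\ge0$, which gives the update of Chang et al. (2010) and Chang and Yih (2013). The quadratic formulation of Tsochantaridis et al. (2005) is a different objective, because it replaces $\Delta$ by $\sqrt\Delta$.

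### 2.2 Consistency and Label Noise

Liu (2007) showed that the multi-class hinge is consistent when one label has probability above $1/2$, but not in general. The work closest to ours is that of Nowak-Vila et al. (2022). They extend this dominant-label guarantee to the L1-Loss SSVM with any metric, and they express its optimal value through couplings of the label distribution with itself. Our Proposition 1 extends their guarantee, and the proof of Theorem 3 uses a reweighted form of their coupling.

Mao et al. (2023) prove inconsistency for a broad family of structured surrogates. Fei and Luo (2026) give counterexamples for the L1-Loss, including one on the Hamming cube. These works concern whether consistency holds. We measure the size of the failure and isolate the part caused by the square.

Convex surrogates can also fail under label noise in binary linear classification (Long and Servedio, 2010). Such examples apply to hinge-like losses as well, and so do not separate the two SSVM objectives.

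On the optimization side, Ramanan (2013) points out that single-variable updates can stall for the L1-Loss SSVM. Theorem 4 turns this observation into a quantitative bound for every $\ell$.

## 3 Limits of the L2-Loss SSVM

We will repeatedly use two inequalities:
$$\Delta(\hat y,y)\le h(y),\qquad h(y)+h(y')\ge2\Delta(y,y'). \tag{4}$$
The first follows by substituting $\hat y$ into the definition of $h$. The second follows by substituting each of $y,y'$ into the hinge of the other. Also, at $\mathbf w_b$ the triangle inequality gives $h(y)=2\Delta(b,y)$.

In particular, L1-Loss minimizers have risk at most $2\beta$ in any model that represents $b$. The L2-Loss has no guarantee of this form.

### 3.1 Linear Models

Define
$$\Psi(B)=\inf_{s>0}\ \mathbb E\left[2B+s+\frac{B^2+(B-s)_+^2}{4s}\right]. \tag{5}$$
Since $0\le(B-s)_+\le B$, we have
$$2\beta+\sigma\ \le\ \Psi(B)\ \le\ 2\beta+\sqrt2\,\sigma.$$
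For a constant profile, $\Psi(B)=\frac{3+\sqrt{10}}2\,\beta\approx3.08\,\beta$.

**Theorem 1.**

*(a) In a model that represents $b$, every L2-Loss minimizer has risk at most $\Psi(B)$, however ties are broken.*

*(b) Fix any finitely supported profile with $\sigma>8$. For all large $N$, there are a task with this profile and a two-feature model representing $b$ such that some L2-Loss minimizer, under some tie-breaking, has risk at least $\Psi(B)-4$.*

The features in part (b) are artificial. The next theorem uses the discriminative hidden Markov model (HMM) of Chang and Yih, with tag–tag transition features and indicator emission features. Its lower bound does not depend on tie-breaking, and it survives any tuning of $C$.

**Theorem 2.**

*(a) If the noise is at most $\eta$ and the model represents $b$, every L2-Loss minimizer has $\mathrm{err}\le(\beta+\sigma)/(1-\eta)$.*

*(b) Let $0<\eta<1/6$ and let $N$ be a multiple of 3. Let $B$ be any integer-valued random variable in $[0,\eta N]$ whose mean $\beta$ and root mean square $\sigma$ satisfy $\sigma\ge\beta+1$. There is a two-tag HMM task with these properties:*

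- *The noise is at most $\eta$, and the model represents $b$.*
- *A fraction $1-6\eta$ of the sentences has profile $B$, and the rest are noise-free.*
- *The L1-Loss SSVM has $\mathrm{err}=0$ for all small $\lambda>0$.*
- *For every $\lambda>0$, the L2-Loss SSVM has*
$$\mathrm{err}\ \ge\ (1-6\eta)(\beta+\sigma-1).$$

The two parts agree, including the leading constant, as $\eta\to0$ and $\sigma\to\infty$.

As an illustration, suppose that a small fraction $\pi$ of the sentences goes to an annotator who ruins each with probability $\eta$. Then a fraction $\eta\pi$ of the tokens is mislabeled, but the trained tagger can be wrong on a fraction of about $\eta\sqrt\pi$.

**Corollary 1.** *Let $0<\eta<1/6$, and let $N\ge4/\eta$ be a multiple of 3. On some HMM task with noise at most $\eta$, the L1-Loss SSVM attains the Bayes risk for all small $\lambda>0$, while the L2-Loss SSVM has at least $\eta N/6$ times the Bayes risk for every $\lambda>0$.*

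*Proof.* Let $B=\eta N$ with probability $4/(\eta N)^2$, and $B=0$ otherwise. Then $\sigma=2$ and $\beta=4/(\eta N)\le1$. The task of Theorem 2(b) has Bayes risk $(1-6\eta)\beta$ and $\mathrm{err}\ge1-6\eta$. By Eq. (1), the ratio is at least $(1-2\eta)/\beta\ge\eta N/6$. ∎

We now prove the two upper bounds. Write $g(y)=h(y)/2$ and $d(y)=\Delta(b,y)$.

**Lemma 1.** *In a model that represents $b$, every L2-Loss minimizer satisfies $\mathbb E[g(g-d)]\le0$.*

*Proof.* By convexity, the hinge at $(1-\tau)\mathbf w+\tau\mathbf w_b$ lies between $0$ and $2((1-\tau)g+\tau d)$. Optimality of $\mathbf w$ gives $\mathbb E((1-\tau)g+\tau d)^2\ge\mathbb Eg^2$ for $\tau\in[0,1]$. Differentiate at $\tau=0$. ∎

*Proof of Theorem 1(a).* Fix $x$ and put $r(y)=\Delta(\hat y,y)$. Let $y_0$ minimize $g+d$ over all outputs, and call the minimum $\mu$. By Eq. (4),
$$d(y)\le\Delta(y,y_0)+d(y_0)\le g(y)+\mu,\qquad \Delta(\hat y,b)\le2g(y_0)+d(y_0)\le2\mu.$$
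Hence every output satisfies
$$g\ge|d-\mu|,\qquad r\le2g,\qquad r\le d+2\mu. \tag{6}$$
We claim that, for all non-negative real values of these quantities and of $B$, Eq. (6) implies
$$r-g(g-d)+(1+\mu)(B-d)\ \le\ B+\frac{(2+B)^2}4+\frac{(B-1)_+^2}4. \tag{7}$$
Call the left side $L$. Three cases cover all possibilities.

1. If $d\ge2\mu$, then $g\ge d-\mu\ge d/2$, so $g(g-d)\ge-\mu(d-\mu)$. With $r\le d+2\mu$,
$$L\le B+\mu(2+B-\mu)\le B+(2+B)^2/4.$$
2. If $d\le B$, then $r\le2g$ and $\mu\le g+d$ give
$$L\le B+g(2+B-g)+d(B-1-d).$$
Maximizing over $g\ge0$ and $d\ge0$ gives the right side of Eq. (7).
3. If $B<d<2\mu$, then $r\le2g$ and $\mu>d/2$ give
$$L\le\frac{(2+d)^2}4+\Big(1+\frac d2\Big)(B-d)=1+B+\frac{d(2B-d)}4\le1+B+\frac{B^2}4.$$

This proves the claim. Since Eq. (6) is homogeneous, we may apply Eq. (7) with $r,g,d,\mu,B$ all divided by $s$. The term containing $B-d$ has conditional mean zero. Multiplying by $s$ gives
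$$\mathbb E[r\mid x]\le\frac{\mathbb E[g(g-d)\mid x]}s+2B+s+\frac{B^2+(B-s)_+^2}{4s}.$$
Average over $x$ and apply Lemma 1. ∎

*Proof of Theorem 2(a).* By Eq. (4), $d-g\le g(b)$. Therefore $g(g-d)\ge-g(b)\,d$ when $g\le d$, and the same bound is trivial when $g>d$. The label $b$ has $d=0$ and probability at least $1-\eta$, so
$$\mathbb E[g(g-d)\mid x]\ge(1-\eta)g(b)^2-g(b)B.$$
Put $\rho=(1-\eta)g(b)$. Lemma 1 gives $\mathbb E(\rho-B/2)^2\le\sigma^2/4$, and hence $\mathbb E\rho\le(\beta+\sigma)/2$. Finally, $\Delta(\hat y,b)\le2g(b)$. ∎

### 3.2 Unrestricted Scores

One might hope that richer features remove the problem. Suppose that every input–output pair has its own free score. The objective then separates over inputs, so we consider a single input. Define
$$\eta_N(\ell)=\frac{\ell'(1)}{\ell'(1)+\ell'(2N-1)},\qquad R_N(\ell)=1+\max_{1\le m\le n\le N}\frac mn\cdot\frac{\ell'(2n-m)}{\ell'(m)},$$
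where $m$ and $n$ are integers.

**Theorem 3.** *With unrestricted scores, the following hold.*

*(a) If the noise is at most $\eta<\eta_N(\ell)$, every minimizer ranks $b$ strictly first. If $\eta_N(\ell)<\eta<1/2$, then for some distribution with noise $\eta$, every minimizer ranks another output strictly above $b$.*

*(b) Every minimizer has at most $R_N(\ell)$ times the Bayes risk. For $k\ge3$, equality holds for some distribution, minimizer and tie-breaking.*

Table 1 evaluates these quantities for $\ell(a)=a^t$. The square is the largest power with a bounded ratio, namely $R_N=3-1/N$. Its noise threshold for sentences of 25 tokens is 2%.

| Exponent | Noise threshold $\eta_N$ | $\lim_{N\to\infty}R_N$ |
|---|---|---|
| $t=1$ | $1/2$ | $2$ |
| $1<t\le3/2$ | $1/(1+(2N-1)^{t-1})$ | $2$ |
| $3/2<t<2$ | $1/(1+(2N-1)^{t-1})$ | $1+2(2-t)^{2-t}(t-1)^{t-1}$ |
| $t=2$ | $1/(2N)$ | $3$ |
| $t>2$ | $1/(1+(2N-1)^{t-1})$ | $\infty$ |

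Table 1: Powers of the hinge with unrestricted scores. The row $t=1$ is included as a baseline.

*Proof of the upper bounds.* Let $p$ be the label distribution, and put $q(y)=p(y)\ell'(h(y))$. At a minimizer, zero is a subgradient. This says that there is a non-negative measure $\Pi$ on pairs $(y,y')$, with $y'$ a rival of $y$, whose two marginals both equal $q$.

Equality of the marginals gives $\sum\Pi(y,y')[f(y')-f(y)]=0$, and hence
$$\sum\Pi(y,y')\,[h(y)+h(y')-2\Delta(y,y')]=0.$$
By Eq. (4), every pair in the support has $h(y)+h(y')=2\Delta(y,y')$. Each member of such a pair is therefore a rival of the other.

For (a), suppose that $b$ is not strictly first. Then $h(b)\ge1$, so every partner of $b$ differs from $b$ and has hinge at most $2N-1$. The partners have total $q$-mass at least $q(b)$. Thus $(1-\eta)\ell'(1)\le\eta\,\ell'(2N-1)$, that is, $\eta\ge\eta_N(\ell)$.

For (b), a label with $p(y)>0=q(y)$ has $h(y)=0$ and contributes nothing to the risk. For the remaining labels and any function $\varphi$,
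$$\sum_{y:\,q(y)>0}p(y)\varphi(y)=\frac12\sum\Pi(y,y')\left[\frac{\varphi(y)}{\ell'(h(y))}+\frac{\varphi(y')}{\ell'(h(y'))}\right].$$
Take a pair in the support, named so that $h(y)\le h(y')$. Put $n=\Delta(y,y')$ and $m=\Delta(\hat y,y)$. Then $m\le h(y)\le n$ and $h(y')\le2n-m$. Since $y$ is a rival of $y'$ and $f(\hat y)\ge f(y)$, we also have $\Delta(\hat y,y')\le n$.

For $\varphi=\Delta(\hat y,\cdot)$, the bracket is at most $m/\ell'(h(y))+n/\ell'(h(y'))$. For $\varphi=\Delta(b,\cdot)$, it is at least $n/\ell'(h(y'))$. The first bound is at most $R_N(\ell)$ times the second: this is trivial for $m=0$, and follows from the monotonicity of $\ell'$ for $m\ge1$. Sum over the pairs. ∎

### 3.3 Noise Tolerance and Training Speed

The weakness of the square is that its slope is tiny on a well-fitted sentence and large on a mislabeled one. Bounding the ratio of these slopes is enough to repair it.

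**Proposition 1.** *Suppose that the noise is at most $\eta$, the model represents $b$, and $(1-\eta)\ell'(0)>\eta\,\ell'(2N)$. Then every minimizer ranks $b$ strictly first on every input in the support.*

*Proof.* Convexity gives $\ell(h(b))\ge\ell'(0)h(b)$. Together with Eq. (4), it also gives $\ell(h(y))-\ell(2d(y))\ge-\ell'(2N)h(b)$. The objective therefore exceeds its value at $\mathbf w_b$ by at least
$$[(1-\eta)\ell'(0)-\eta\,\ell'(2N)]\ \mathbb E\,h(b).$$
A minimizer must have $h(b)=0$ on every input in the support. ∎

**A shifted square** Proposition 1 covers $\ell(a)=(a+\kappa)^2-\kappa^2$ whenever $\kappa>2N\eta/(1-2\eta)$. Up to a constant, this objective is the L2-Loss SSVM with $\kappa$ added to the loss of every output, including the correct one. The algorithms of Chang and Yih therefore apply unchanged.

The required shift diverges as $\eta\to1/2$. Our last theorem shows that every choice of $\ell$ has a cost in this limit.

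**Theorem 4.** *Let $0<\eta\le\eta_N(\ell)$ and $0<\epsilon\le1/10$. There is an instance with $C=1$, one example, one feature and two wrong outputs of real-valued loss at most $N$, on which the following holds. From $\alpha=0$, every sequence of single-variable updates needs at least*
$$\frac{\eta}{2(1-2\eta)}\left\lfloor\frac{\ln N}{5\epsilon}\right\rfloor$$
*updates to reach a duality gap of at most $\epsilon$ times the optimal value. If $\eta=1/2$, it never reaches this gap.*

## 4 Constructions

### 4.1 A Two-Feature Task: Proof of Theorem 1(b)

**Parameters** Let $s$ attain the infimum in Eq. (5), and put $D^*=(B-s)_+/2$. Setting the derivative in $s$ to zero gives
$$s^2=\mathbb E\big[B^2/4+D^*(B-D^*)\big],\qquad \Psi(B)=2\beta+2s-\mathbb ED^*.$$
In particular, $s\ge\sigma/2>4$.

Let $D=\lfloor D^*\rfloor$ and $u_\infty=(\mathbb E[B^2/4+D(B-D)])^{1/2}$. We have $D(B-D)=B^2/4-(B/2-D)^2$ and $0\le B/2-D^*\le s/2$. Rounding therefore gives $u_\infty^2\ge s^2-s-1$, and so
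$$u_\infty\ \ge\ s-1\ >\ s/2+1\ \ge\ B/2-D. \tag{8}$$

**Task and features** We use two tags and identify outputs with subsets of the $N$ positions. Create one input for each value of $B$, with the prescribed probability. For this input, choose disjoint sets $A_1,A_2,A_3$ of size $D$. The label is the full set $Z$ with probability $p=(B-D)/(N-D)$, and is otherwise a uniformly chosen $A_i$. For large $N$, the Bayes output is $\emptyset$ and its conditional risk is $B$.

Let $G=B/2+u$, where $u>0$ is common to all inputs and is fixed below. Note that $G\ge D$. Define
$$F(y)=\min\Big\{0,\ \ 2G-\max_i\Delta(A_i,y),\ \ |y|-D\Big\}.$$
The two features are $F(y)$ and $|y|$. The second ensures that the model represents $b$. We show that $\mathbf w=(1,0)$ is a minimizer for a suitable $u$.

**Hinges** We have $F(A_i)=0$ and $\Delta(A_i,y)+F(y)\le2G$. Equality holds whenever $y$ is disjoint from $A_i$ and $|y|\ge2G-D$. Thus $h(A_i)=2G$, and all such sets are rivals of $A_i$.

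Next, $\Delta(Z,y)+F(y)\le N-D$, with equality at $y=\emptyset$. For large $N$, $F(Z)=2G-N+D$. Thus $h(Z)=2(N-D-G)$, with rival $\emptyset$.

In the notation of Lemma 1, these values give
$$\mathbb E[g(g-d)]=\mathbb E\big[u^2-B^2/4-D(B-D)+2pGD\big].$$
Choose $u$ to be the positive root of this quadratic. The root exists for large $N$ and tends to $u_\infty$, because $p\to0$.

**Optimality** Consider $J=\mathbb E[h(y)(|y'|-|y|)]$, where $y'$ is one of the rivals listed above.

- If each $A_i$ receives a smallest listed rival, then $J=-2N\,\mathbb E(B-D)+o(N)<0$.
- If each $A_i$ receives its complement, then $J=2N\,\mathbb E(G-B+D)+o(N)$, which is positive by Eq. (8).

Some mixture of the two choices therefore has $J=0$. This makes the second coordinate of the corresponding subgradient zero.

All listed rivals satisfy $\Delta(y,y')=|y|+|y'|$. Hence
$$\mathbb E[h(y)(F(y')-F(y))]=4\,\mathbb E[g(g-d)]-J=0.$$
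The first coordinate is zero too, so $\mathbf w$ is a minimizer.

**Risk** A set $S$ of size $\lfloor2G\rfloor-D$ that avoids all the $A_i$ has $F(S)=0$, so it is a valid prediction. Its conditional risk is
$$(1-p)\lfloor2G\rfloor+p(N-|S|)\ \ge\ 2B+2u-D-1-o(1).$$
By Eq. (8), the expectation is at least $\Psi(B)-3-o(1)$. ∎

### 4.2 An HMM Task: Proof of Theorem 2(b)

**Task and features** The tags are $\pm1$. Each word has two variants, indexed by a sign. To generate a sentence, we draw a *template* of $N$ words, and then draw independent uniform signs $s_1,\dots,s_N$ to select the variants. The correct tag of token $j$ is $s_j$. There are two kinds of template.

- With probability $1-6\eta$, draw $B$ and put $n=B+\lceil\sigma\rceil-1$. The template has $n$ copies of a *target* word and $N-n$ copies of a *filler* word. With probability $B/N$, all tags of the annotation are flipped.
- With probability $6\eta$, draw $i$ uniformly from $\{1,\dots,M\}$, where $M$ is fixed below. The template has $2N/3$ copies of the $i$-th *regular* word and $N/3$ copies of the $i$-th *exceptional* word. The annotation is correct.

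Note that $1\le n<N$. Tokens in templates of the second kind also carry a suffix, which has two variants. A regular token has suffix variant $s_j$, and an exceptional token has suffix variant $-s_j$.

The features count tag–tag transitions, word–tag pairs and suffix–tag pairs. The noise is at most $\eta$, and the word features alone represent $b$.

**Reduction by symmetry** Let $V$ be the following subspace of weight vectors. All transition weights are zero, and variant $s$ of a word or suffix $a$ has weight $\theta_a s\tau/2$ with tag $\tau$. On $V$ we have $\|\mathbf w\|^2=\sum_a\theta_a^2$.

Let $m_j$ be the score of the correct tag at token $j$ minus that of the wrong tag. On $V$ it depends only on the template. The hinge is $\sum_j(1-m_j)_+$ for a correct annotation and $\sum_j(1+m_j)_+$ for a flipped one.

We claim that the solution of Eq. (2) over $V$ is the global solution. Its optimality in $V$ is certified by random rivals that flip a set of positions chosen independently of the signs. Form the full subgradient with these same rivals.

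- Given the template and the noise event, the annotation and its rival are each uniform on $\{\pm1\}^N$. The transition coordinates therefore vanish.
- Each emission coordinate changes sign when its tag is reversed, and is unchanged when both its variant and its tag are reversed.

So the full subgradient lies in $V$. Its projection onto $V$ is zero, which proves the claim. On $V$, the objective splits into independent parts for the two kinds of template.

**Small $\lambda$** Consider the first part with $\lambda=0$. Write the target and filler margins as $1-2\xi$ and $1-2\zeta$. Clipping a margin to $[-1,1]$ strictly lowers the objective, so every minimizer has $\xi,\zeta\in[0,1]$.

With $\rho=n\xi+(N-n)\zeta$, the two possible hinges are $2\rho$ and $2(N-\rho)$. Therefore
$$\mathbb Eh^2=4\,\mathbb E\big(n\xi+(N-n)\zeta-B\big)^2+4\,\mathbb E[B(N-B)]. \tag{9}$$
In other words, the L2-Loss SSVM fits a least-squares regression of the noise level on the word counts.

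Let $\xi^*=\mathbb E[nB]/\mathbb E[n^2]$. Since $n\ge B$, we have $\xi^*\le1$. Since $0\le n-B<\sigma$, we have $\mathbb E(n-B)^2<\mathbb EB^2$, which says that $\xi^*>1/2$.

At $(\xi^*,0)$, the derivative of Eq. (9) in $\xi$ is zero. The derivative in $\zeta$ is $8N(\xi^*\,\mathbb En-\beta)$, which is positive because $\mathbb En\ge\beta+\sigma-1\ge2\beta$. Thus $(\xi^*,0)$ is the unique minimizer, and its target margin is negative.

Consequently, there is a $\lambda_0>0$, independent of $M$, such that every target token is tagged wrongly for $\lambda\le\lambda_0$. In this range,
$$\mathrm{err}\ge(1-6\eta)\,\mathbb En\ge(1-6\eta)(\beta+\sigma-1).$$

**Large $\lambda$** Now let $\lambda\ge\lambda_0$ and consider the second part. By uniqueness and symmetry, all regular words have a common weight $r$ and all exceptional words a common weight $e$. Let $c$ be the suffix weight. The objective is
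$$\frac\lambda2(c^2+Mr^2+Me^2)+6\eta h^2,\qquad h=\frac N3\big[2(1-c-r)_++(1+c-e)_+\big].$$
Put $K=4\eta Nh/\lambda$. Stationarity gives $\tau_1,\tau_2\in[0,1]$ with
$$c=K(2\tau_1-\tau_2),\qquad r=2K\tau_1/M,\qquad e=K\tau_2/M,$$
where $\tau_1=1$ unless $c+r\ge1$.

We have $K>0$, since otherwise all three weights vanish and $h=N$. Comparison with zero weights gives $h\le N$, so $K\le K_0=4\eta N^2/\lambda_0$. Fix $M>\max(1,3K_0)$.

If $\tau_1=1$, then $c\ge K>e$. Otherwise, $c\ge1-2K/M>K/M\ge e$. In both cases the exceptional margin $e-c$ is negative, and
$$\mathrm{err}\ge6\eta\cdot N/3=2\eta N\ge\beta+\sigma.$$

**The L1-Loss** By Proposition 1, every L1-Loss minimizer ranks $b$ strictly first. The regularized solutions converge to such a minimizer, so they do the same for small $\lambda$. ∎

The failure comes from squaring over the sentence. If each token is instead classified separately with the squared hinge, every word receives a positive margin at $\lambda=0$, because its noise rate is below $1/2$.

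### 4.3 Single Sentences: The Lower Bounds of Theorem 3

**The threshold** Let $b$ be the all-1 output, let $y_1$ have tag 2 at the first position only, and let $z$ be the all-2 output. Give them probabilities $p_0=1-\eta$, $p_1>0$ and $p_2=\eta-p_1$. Since $\eta>\eta_N(\ell)$, we can take $p_1$ so small that $p_2\ell'(2N-1)>p_0\ell'(1)$.

For each $a\in[0,2N]$, the three hinges can equal $(a,|a-2|,2N-a)$. To see this, choose $\xi_j\in[0,1]$ with $\xi_1=\min(a/2,1)$ and $\sum_j\xi_j=a/2$. Use additive scores that favor tag 1 over tag 2 by $1-2\xi_j$ at position $j$, and give any other tags very low scores. Let $H(a)$ be the resulting objective value.

Now take any scores with $f(b)\ge f(y_1)$, and let $a$ be $N+f(z)-f(b)$ clipped to $[0,2N]$. By the definition of $h$,
$$h(b)\ge a,\qquad h(y_1)\ge\max(1,a-1),\qquad h(z)\ge2N-a.$$
If $a>1$, then $\max(1,a-1)>|a-2|$, so the objective exceeds $H(a)$. If $a\le1$, then convexity and the choice of $p_1$ show that the objective is at least $H(1)$, while $H'(1)<0$. In neither case is $f$ a minimizer. Every minimizer therefore has $f(y_1)>f(b)$.

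**The ratio** Let $m,n$ attain the maximum in $R_N(\ell)$. Let $b$ be the all-1 output, and let $z$ differ from it by having tag 2 at the first $n$ positions. Put all probability on these two outputs, with $p(b)\ell'(m)=p(z)\ell'(2n-m)$.

Let $f(y)$ count the positions $j>m$ with $y_j=1$. Then $h(b)=m$ and $h(z)=2n-m$. These values minimize the objective subject to $h(b)+h(z)\ge2n$, so $f$ is a minimizer.

The Bayes risk is $p(z)n$. The output with tag 3 at the first $m$ positions and tag 1 elsewhere maximizes $f$, and has risk $p(b)m+p(z)n$. The ratio is $R_N(\ell)$. ∎

For the L2-Loss, the factor 3 does not rely on ties. In the threshold example, Eq. (1) shows that every minimizer has ratio at least $1+(1-2\eta)/(\eta N)$. This tends to $3-2/N$ as $\eta$ decreases to $1/(2N)$.

### 4.4 A Slow Instance: Proof of Theorem 4

**Choosing the loss value** Put $\Lambda=(1-\eta)/\eta$, so that $\ell'(N)/\ell'(1)\le\Lambda$. Let $K=\lfloor\ln N/(5\epsilon)\rfloor\ge1$ and $c=(1+2\epsilon)/(1-2\epsilon)\le e^{5\epsilon}$. Since $c^K\le N$, some $i\in\{0,\dots,K-1\}$ satisfies
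$$\frac{\ell'(c^{i+1})}{\ell'(c^i)}\le\Lambda^{1/K}\le1+\frac{\Lambda-1}K.$$
Write $[c^i,c^{i+1}]=[a-\gamma,a+\gamma]$, so that $\gamma=2\epsilon a$. Let $s_-=\ell'(a-\gamma)$ and $s_+=\ell'(a+\gamma)$.

**The instance** Both wrong outputs have loss $a$. Their feature differences are $\phi$ and $-\phi$, where $\phi^2=\gamma/s_-$. With dual variables $\alpha_1,\alpha_2$, put
$$s=\alpha_1+\alpha_2,\qquad u=\phi w=\phi^2(\alpha_1-\alpha_2).$$
The primal objective is $w^2/2+\ell(a+|u|)$, with optimal value $\ell(a)$. Convexity gives $\ell(a+|u|)\ge(1+|u|/a)\ell(a)$. Thus a duality gap of at most $\epsilon\ell(a)$ requires $|u|\le\gamma/2$. At $\alpha=0$ the gap is $\ell(a)$.

**An invariant box** The slope of the dual objective along $\alpha_1$ is $u-a+\partial\ell^*(s)$, and $a\pm\gamma\in\partial\ell^*(s_\pm)$. By symmetry, assume that $\alpha_1$ is updated first. This gives $s=s_-$ and $u=\gamma$.

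All later iterates stay in the box $|u|\le\gamma$, $s_-\le s\le s_+$. Indeed, raising $\alpha_1$ from a point of the box raises both $u$ and $s$. Once $u>\gamma$ or $s>s_+$, monotonicity of $\partial\ell^*$ makes the slope positive, or the objective infinite. Lowering $\alpha_1$ lowers both quantities, and the slope is negative once $u<-\gamma$ or $s<s_-$. The argument for $\alpha_2$ is the same with $u$ replaced by $-u$.

Each later update therefore changes $s$ by at most $s_+-s_-$, and changes $u$ by at most
$$\phi^2(s_+-s_-)\le\gamma(\Lambda-1)/K.$$
Moving $u$ from $\gamma$ to $\gamma/2$ takes at least $K/(2(\Lambda-1))=\eta K/(2(1-2\eta))$ updates. If $\Lambda=1$, then $u$ never moves. ∎

## 5 Conclusion

In this paper, we quantified the statistical cost of the squared hinge on which DCD relies. In linear models that represent the Bayes tagger, the worst-case risk follows the root mean square of the conditional Bayes risk. In an HMM tagger, this can put the L2-Loss a factor of order $\eta N$ behind the L1-Loss for every $C$. A shifted square restores recovery under bounded noise in such models, but tolerance close to $1/2$ forces slow single-variable updates on some instances.

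These are worst-case statements, and the accuracy bounds concern converged models. They do not contradict the benchmark results of Chang and Yih, and they do not cover early stopping. In the future, it would be interesting to find a general upper bound that matches Theorem 4, and to test the shifted square on corpora of uneven annotation quality.

## References

M.-W. Chang, V. Srikumar, D. Goldwasser, and D. Roth. 2010. Structured output learning with indirect supervision. In *ICML*.

M.-W. Chang and W. Yih. 2013. Dual coordinate descent algorithms for efficient large margin structured prediction. *Transactions of the Association for Computational Linguistics*, 1.

J. Fei and J. Luo. 2026. Common geodesics do not guarantee Fisher consistency of the structured SVM: Minimal counterexamples and a tree-metric classification. arXiv:2608.27203.

Y. Liu. 2007. Fisher consistency of multicategory support vector machines. In *AISTATS*.

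P. M. Long and R. A. Servedio. 2010. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3).

A. Mao, M. Mohri, and Y. Zhong. 2023. Structured prediction with stronger consistency guarantees. In *NeurIPS*.

A. Nowak-Vila, A. Rudi, and F. Bach. 2022. On the consistency of max-margin losses. In *AISTATS*. arXiv:2105.15069.

D. Ramanan. 2013. Dual coordinate solvers for large-scale structural SVMs. arXiv:1312.1743.

B. Taskar, C. Guestrin, and D. Koller. 2004. Max-margin Markov networks. In *NIPS*.

I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. 2005. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6.

T. Zhang. 2004. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1).
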